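\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newtheorem{LL}{Lemma}
\newtheorem{TT}{Theorem}
\newtheorem{PP}{Proposition}
\newtheorem{RR}{Remark}

\newcommand{\C}{{\cal C}}
\newcommand{\cP}{{\cal P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\zfld}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Rlow}{\underline{R}}
\newcommand{\eof}{\hspace*{\fill}\(\Box\)\par\medskip}

\begin{document}

\title{\Large\bf The \(q\)-ary Singleton bound can be approached within \(q^{-0.243}\) for all but finitely many positive integers \(q\)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
For an integer \(q\geq 2\) and \(\delta\in(0,1)\), let \(R_q(\delta)\) be the largest asymptotic rate of \(q\)-ary codes with relative Hamming distance \(\delta\). The Singleton bound is \(R_q(\delta)\leq 1-\delta\), and the Gilbert--Varshamov bound misses it by a quantity of order \(1/\log q\). With codes from number fields, Liang reduced the gap to \(O(q^{-1/6}\log\log q)\) for all integers \(q\geq3\). Hence the growth
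\[
\eta(\delta)=\liminf_{q\to\infty}\frac{1}{\log q}\log[1-\delta-R_q(\delta)]^{-1}
\]
is at least \(1/6\).

We prove unconditionally that, for every \(0<\beta<19/78=0.2435\ldots\),
\[
R_q(\delta)\geq 1-\delta-C(\beta)\,q^{-\beta}
\]
for all integers \(q\geq2\) and all \(\delta\in(0,1)\). Thus \(\eta(\delta)\geq 19/78\). This also exceeds what algebraic geometry codes over a single nearby field of square order give from the known bounds on prime gaps, and it is within \(1/156\) of the exponent \(1/4\) that they give under the Riemann hypothesis. Our codes are products of two algebraic geometry codes in different characteristics. The two characteristics can be found for {\em every} large \(q\) from Jia's theorem on primes in {\em almost all} short intervals.
\end{abstract}


\section{Introduction}
\label{sec:intro}

Let \(q\geq2\) be an integer and \(\zfld_q=\{0,1,\dotsc,q-1\}\). Write \(\alpha_q(n,d)\) for the largest size of a code \(\C\subseteq\zfld_q^n\) in which any two distinct words differ in at least \(d\) positions. For \(0<\delta<1\), put
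\[
R_q(\delta)=\limsup_{n\to\infty}\frac1n\log_q\alpha_q(n,\delta n),
\qquad
\Rlow_q(\delta)=\liminf_{n\to\infty}\frac1n\log_q\alpha_q(n,\delta n).
\]
The first quantity is the usual asymptotic rate function. A lower bound for the second says that good codes exist for every large length. Logarithms without a base are natural, and \(p,p',p_i,\ell\) denote primes.

For \(0<\delta<1-q^{-1}\), the Gilbert--Varshamov bound \cite{gilbert}, \cite{varshamov} and the Plotkin bound \cite{plotkin} read
\begin{equation}
1-\delta\log_q(q-1)-\frac{h(\delta)}{\log q}\;\leq\; R_q(\delta)\;\leq\; 1-\delta-\frac{\delta}{q-1},
\label{eqn:classical}
\end{equation}
where \(h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)\). So for fixed \(\delta\), the gap between \(R_q(\delta)\) and the Singleton bound \(1-\delta\) has order between \(1/q\) and \(1/\log q\). This paper is about the size of that gap when \(q\) is an arbitrary large integer.

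Much smaller gaps than \(1/\log q\) are known for special \(q\). Goppa's codes \cite{goppa} on the curves of Ihara \cite{ihara} and of Tsfasman, Vladut, and Zink \cite{tvz} give
\begin{equation}
R_q(\delta)\geq 1-\delta-\frac{1}{\sqrt q-1}
\label{eqn:tvz}
\end{equation}
when \(q\) is the square of a prime power. The nonlinear codes of Elkies \cite{elkies} and Xing \cite{xing} improve on (\ref{eqn:tvz}) in lower order terms. Zinoviev and Litsyn \cite{zl} and Litsyn and Tsfasman \cite{lt} carried algebraic geometry codes over to other values of \(q\) by changing the alphabet.

In 2024, Liang \cite{liang} combined Lenstra's codes from number fields \cite{lenstra} with infinite class field towers and obtained
\begin{equation}
R_q(\delta)>1-\delta-C\,\frac{\log\log q}{q^{1/6}}
\label{eqn:liang}
\end{equation}
for all integers \(q\geq3\) and \(0<\delta<1\). That paper also introduced the growth
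\[
\eta(\delta)=\liminf_{q\to\infty}\frac{1}{\log q}\log[1-\delta-R_q(\delta)]^{-1},
\]
where \(q\) runs through all integers, and deduced \(1/6\leq\eta(\delta)\leq1\). Liang's bound is still the one quoted for general large \(q\) in the recent account \cite[Section~5.9]{abcr}.

There is, however, a stronger benchmark than (\ref{eqn:liang}). Suppose that \([x-x^{\gamma},x]\) contains a prime for all large \(x\). Then one can apply (\ref{eqn:tvz}) to the largest prime square \(p^2\leq q\) and leave the remaining letters unused, which gives \(\eta(\delta)\geq(1-\gamma)/2\). The value \(\gamma=0.525\) of Baker, Harman, and Pintz \cite{bhp} yields \(0.2375\), and the value \(\gamma=0.52\) in a preprint of Li \cite{li52} yields \(0.24\). Under the Riemann hypothesis, Cram\'er's bound \(O(\sqrt p\log p)\) for prime gaps \cite{cramer} yields \(1/4\). We have not seen these exponents in print, but they follow at once from known theorems, and we regard them as known.


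\subsection{Main results in this paper}

Our main theorem improves both (\ref{eqn:liang}) and the unconditional exponents just described.

\begin{TT}
For every \(\beta\) with \(0<\beta<19/78\) there is a constant \(C(\beta)\) such that
\begin{equation}
R_q(\delta)\geq\Rlow_q(\delta)\geq 1-\delta-\frac{C(\beta)}{q^{\beta}}
\label{eqn:main}
\end{equation}
for all integers \(q\geq2\) and \(0<\delta<1\).
\label{thrm:main}
\end{TT}

Since \(19/78>0.243\), the gap to the Singleton bound is below \(q^{-0.243}\) for all large \(q\), uniformly in \(\delta\). Since \(78/19<4.11\), the rate \(1-\delta-\ve\) is attained, for small \(\ve\), over {\em every} alphabet with at least \(\ve^{-4.11}\) letters. The bound (\ref{eqn:liang}) requires more than \(\ve^{-6}\) letters. The constant in (\ref{eqn:liang}) is effectively computable. Ours depends on the constants in a theorem of Jia quoted below, and we do not examine its effectivity.

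\begin{TT}
For every \(\delta\in(0,1)\),
\[
\frac{19}{78}\leq\eta(\delta)\leq1 .
\]
\label{thrm:eta}
\end{TT}

Only the lower bound in Theorem~\ref{thrm:eta} is new. Both theorems come from a general principle. Call a number \(\theta\in(0,\frac12)\) {\em admissible} if
\begin{equation}
\bigl|\{\,m\in\zfld \mid 1\leq m\leq X,\ [m-m^\theta,\,m+m^\theta]\mbox{ contains no prime}\,\}\bigr|=o(X)
\label{eqn:admissible}
\end{equation}
as \(X\to\infty\). This condition allows exceptional intervals, but the bound it implies has no exceptional alphabets.

\begin{TT}
If \(\theta\) is admissible, then for all sufficiently large integers \(q\) and all \(0<\delta<1\),
\[
\Rlow_q(\delta)\geq1-\delta-\frac{4}{q^{\beta(\theta)}},
\qquad\mbox{where}\quad
\beta(\theta)=\frac{1-\theta}{4-2\theta}.
\]
\label{thrm:transfer}
\end{TT}

By Jia \cite{jia}, every \(\theta\in(\frac1{20},\frac12)\) is admissible, and \(\beta(1/20)=19/78\). Two preprints of Li \cite{li215}, \cite{li22} lower \(1/20\) to \(1/21.5\) and to \(1/22\). Granting the latter, Theorem~\ref{thrm:transfer} replaces \(19/78\) by \(21/86\) in Theorems~\ref{thrm:main} and~\ref{thrm:eta}. None of our theorems depends on these preprints. The lower bounds for \(\eta(\delta)\) compare as follows.

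\begin{center}
\begin{tabular}{lll}
construction & published prime estimates & with Li's preprints\\ \hline
number fields \cite{liang} & \(1/6=0.1666\ldots\) & \\
one field of square order & \(19/80=0.2375\) & \(6/25=0.24\)\\
two fields (this paper) & \(19/78=0.2435\ldots\) & \(21/86=0.2441\ldots\)
\end{tabular}
\end{center}

The idea is to approximate \(q\) by \((p_1p_2)^2\) and to use the alphabet \(\FF_{p_1^2}\times\FF_{p_2^2}\). Each field has only about \(\sqrt q\) elements, so the loss in (\ref{eqn:tvz}) grows to about \(q^{-1/4}\). In return, \(p_1\) is a free parameter. We need a prime \(p_2\) close to \(\sqrt q/p_1\) for just one of its many values, and so we can avoid the intervals that contain no prime. The best trade-off makes \(p_1\) slightly smaller than \(q^{1/4}\). We do not reach the exponent \(1/4\). Remark~\ref{rem:barrier} shows that going past \(1/4\) by this method would need smaller prime gaps than the Riemann hypothesis is known to give.

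Section~\ref{sec:codes} presents the codes, and Section~\ref{sec:primes} finds the two primes. Section~\ref{sec:applicable} gives a lower bound for the rate function in terms of an arbitrary list of primes. Theorem~\ref{thrm:transfer} is proved in Section~\ref{sec:transfer}, and Theorems~\ref{thrm:main} and~\ref{thrm:eta} in Section~\ref{sec:main}.


\section{Codes from modular curves and their products}
\label{sec:codes}

The material in this section is classical. One point needs care: two codes can be multiplied only if they have the same length, so a bound on the upper limit \(R_q(\delta)\) is not enough. We therefore use a family of curves whose genera are closely spaced. The following statement is due to Ihara \cite{ihara} and Tsfasman, Vladut, and Zink \cite{tvz}; see also \cite[Chapter~4.1]{tv}.

\begin{PP}
Let \(p\geq5\) and \(\ell\neq p\) be primes. The reduction modulo \(p\) of the modular curve \(X_0(\ell)\) is a smooth projective absolutely irreducible curve of genus at most \((\ell+1)/12\). It has at least \((p-1)(\ell+1)/12\) points rational over \(\FF_{p^2}\).
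\label{prop:modular}
\end{PP}

\begin{LL}
For every prime \(p\geq5\) and \(0<\delta<1\),
\[
\Rlow_{p^2}(\delta)\geq1-\delta-\frac1{p-1}.
\]
\label{lemma:all_lengths}
\end{LL}

{\em Proof:}
Given \(n\), let \(\ell\) be the least prime greater than \(p\) with \((p-1)(\ell+1)/12\geq n+1\). By the prime number theorem, \(\ell=(1+o(1))\,12n/(p-1)\) as \(n\to\infty\). By Proposition~\ref{prop:modular}, the curve \(X_0(\ell)\) over \(\FF_{p^2}\) has distinct rational points \(A_0,A_1,\dotsc,A_n\), and its genus satisfies
\[
g\leq\frac{n}{p-1}+o(n).
\]

Put \(d=\lceil\delta n\rceil\), so that \(1\leq d\leq n\). Let \(L\) be the space of rational functions on the curve that have a pole of order at most \(n-d\) at \(A_0\) and no other pole. A nonzero \(f\in L\) has at most \(n-d\) zeros. Hence the linear map \(f\mapsto(f(A_1),\dotsc,f(A_n))\) is injective on \(L\), and its image has minimum distance at least \(d\). By the Riemann--Roch theorem,
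\[
\dim_{\FF_{p^2}} L\geq n-d+1-g\geq\Bigl(1-\delta-\frac1{p-1}\Bigr)n-o(n).
\]
This holds as \(n\to\infty\) through all integers, which proves the lemma.
\eof

The next lemma combines and changes alphabets. Part 1) is the direct product familiar from MacNeish's construction of orthogonal Latin squares \cite{macneish}. Part 3) is the alphabet reduction of \cite{zl}, \cite{lt}.

\begin{LL}
Let \(q,Q,q_1,q_2\geq2\) and \(n\geq1\) be integers, and let \(d>0\). Then

1) \(\alpha_{q_1q_2}(n,d)\geq\alpha_{q_1}(n,d)\,\alpha_{q_2}(n,d)\),

2) \(\alpha_q(n,d)\geq\alpha_Q(n,d)\) if \(Q\leq q\), and

3) \(\alpha_q(n,d)\geq(q/Q)^n\alpha_Q(n,d)\) if \(Q\geq q\).
\label{lemma:operations}
\end{LL}

{\em Proof:}
For 1), take codes \(\C_1\subseteq\zfld_{q_1}^n\) and \(\C_2\subseteq\zfld_{q_2}^n\) of distance at least \(d\). To \((a,b)\in\C_1\times\C_2\) assign the word \(((a_1,b_1),\dotsc,(a_n,b_n))\) over \(\zfld_{q_1}\times\zfld_{q_2}\). If \((a,b)\neq(a',b')\), then \(a\neq a'\) or \(b\neq b'\). In either case the assigned words differ in at least \(d\) positions.

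Part 2) follows from \(\zfld_Q\subseteq\zfld_q\).

For 3), translate a code \(\C\subseteq\zfld_Q^n\) by a uniformly random vector modulo \(Q\). Distances are preserved, and each word lands in \(\zfld_q^n\) with probability \((q/Q)^n\). So some translate has at least \((q/Q)^n|\C|\) words in \(\zfld_q^n\).
\eof


\section{Products of two large primes in short intervals}
\label{sec:primes}

\subsection{Results on the distribution of primes}

The deep input is the following consequence of the main theorem of Jia \cite{jia}.

\begin{PP}
Let \(\ve>0\). For all but \(o(X)\) positive integers \(m\leq X\), the interval \([m,m+m^{1/20+\ve}]\) contains a prime. In particular, every \(\theta\in(\frac1{20},\frac12)\) is admissible.
\label{prop:jia}
\end{PP}

We also use the upper bound sieve for prime pairs \cite[Corollary~3.14]{mvbook}. There is an absolute constant \(C_1\) such that
\begin{equation}
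|\{p\leq y\mid p+k\mbox{ is prime}\}|\leq C_1\frac{k}{\varphi(k)}\,\frac{y}{(\log y)^2}
\label{eqn:sieve}
\end{equation}
for all real \(y\geq2\) and all integers \(k\geq1\), where \(\varphi\) is Euler's function. By an argument going back to Erd\H{o}s \cite{erdos}, it provides many well separated primes.

\begin{LL}
There is an absolute constant \(c\in(0,1)\) with the following property. For all large real \(P\), the interval \((P,2P]\) contains a set \(\cP\) of at least \(P/(2\log P)\) primes, any two of which differ by more than \(c\log P\).
\label{lemma:separated}
\end{LL}

{\em Proof:}
Let \(\mu\) be the M\"obius function. From \(k/\varphi(k)=\sum_{j\mid k}\mu(j)^2/\varphi(j)\) we get, for every \(K>0\),
\[
\sum_{k\leq K}\frac{k}{\varphi(k)}\leq C_2K,
\qquad
C_2=\sum_{j=1}^\infty\frac{\mu(j)^2}{j\varphi(j)}<\infty .
\]
Fix \(c\in(0,1)\) with \(2C_1C_2c\leq1/4\). Sum (\ref{eqn:sieve}) with \(y=2P\) over \(k\leq c\log P\). This shows that at most \(P/(4\log P)\) primes \(p\leq2P\) are followed by another prime within distance \(c\log P\).

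For large \(P\), the prime number theorem gives at least \(3P/(4\log P)\) primes in \((P,2P]\). Delete those just counted, and let \(\cP\) consist of the rest.
\eof

\subsection{From almost all intervals to all intervals}

Ramachandra \cite{ramachandra} and Montgomery and Vaughan \cite{mv75} found sums of two primes in all short intervals by using primes in almost all short intervals. The next proposition is a multiplicative version of their argument. The size of \(p_1\) is chosen so that short windows next to the points \(x/p_1\) are disjoint and together cover a positive proportion of their range.

\begin{PP}
Let \(\theta\) be admissible. For \(x>1\), put
\[
Y=x^{1/(2-\theta)},\qquad P=x/Y=x^{(1-\theta)/(2-\theta)}.
\]
For every sufficiently large real \(x\) there are primes \(p_1,p_2\) with
\begin{equation}
P<p_1\leq2P<p_2
\qquad\mbox{and}\qquad
x-Y\log x\leq p_1p_2\leq x .
\label{eqn:two_primes}
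\end{equation}
\label{prop:two_primes}
\end{PP}

{\em Proof:}
We have \(P=Y^{1-\theta}\) and \(x/P^2=Y/P=Y^\theta\). Take \(c\) and \(\cP\) from Lemma~\ref{lemma:separated}, and set
\[
W=\frac c4\,Y^\theta\log P .
\]
Since \(0<\theta<1\), for large \(x\) we have
\begin{equation}
4\leq4Y^\theta\leq W\leq Y/4
\qquad\mbox{and}\qquad
2P\leq Y/4 .
\label{eqn:sizes}
\end{equation}

To each \(p\in\cP\) attach the window
\[
I_p=\Bigl(\frac xp-\frac{3W}4,\ \frac xp-\frac W4\Bigr].
\]
As \(Y/2\leq x/p<Y\), it follows from (\ref{eqn:sizes}) that \(I_p\subseteq(Y/4,Y)\). If \(p<p'\) both lie in \(\cP\), then
\[
\frac xp-\frac x{p'}=\frac{x(p'-p)}{pp'}>\frac{c\,x\log P}{4P^2}=W .
\]
So the windows are pairwise disjoint. Each has length \(W/2\), and hence contains at least \(W/2-1\geq W/4\) integers. Their union therefore contains at least
\[
\frac{P}{2\log P}\cdot\frac W4=\frac c{32}\,PY^\theta=\frac c{32}\,Y
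\]
positive integers, all less than \(Y\).

By (\ref{eqn:admissible}), for large \(x\) fewer than \(cY/32\) positive integers \(m\leq Y\) fail to have a prime within distance \(m^\theta\). Consequently there are \(p_1\in\cP\), an integer \(m\in I_{p_1}\), and a prime \(p_2\) such that
\[
|p_2-m|\leq m^\theta\leq Y^\theta\leq W/4 .
\]
By the definition of \(I_{p_1}\),
\[
\frac x{p_1}-W<p_2\leq\frac x{p_1}.
\]
Multiplying by \(p_1\leq2P\) gives
\[
0\leq x-p_1p_2<2PW=\frac c2\,Y\log P\leq Y\log x .
\]
Finally, \(p_2>Y/2-W\geq Y/4\geq2P\) by (\ref{eqn:sizes}).
\eof

\begin{RR}
{\em
By Propositions~\ref{prop:jia} and~\ref{prop:two_primes}, for every \(\ve>0\) and all large \(x\), the interval \([x-x^{20/39+\ve},x]\) contains a product of exactly two primes. Here \(20/39=0.5128\ldots\). Matom\"aki and Ter\"av\"ainen remark in \cite{mt} that they know of no result for such products in all intervals shorter than \(x^{0.525}\).
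}
\end{RR}


\section{An applicable lower bound for the rate function}
\label{sec:applicable}

We now collect the results of Section~\ref{sec:codes} in one inequality. It has two kinds of loss: one from the genera of the curves, and one from the difference between the product alphabet and the given alphabet.

\begin{TT}
Let \(q\geq2\) be an integer, let \(p_1,\dotsc,p_r\geq5\) be primes with \(r\geq1\), and put \(Q=(p_1\cdots p_r)^2\). Then for all \(0<\delta<1\),
\begin{equation}
\Rlow_q(\delta)\geq1-\delta-\frac1{\log q}\left(\sum_{i=1}^r\frac{2\log p_i}{p_i-1}+\Bigl|\log\frac qQ\Bigr|\right).
\label{eqn:applicable}
\end{equation}
\label{thrm:applicable}
\end{TT}

{\em Proof:}
Denote the sum over \(i\) in (\ref{eqn:applicable}) by \(S\). The lower limit of a sum is at least the sum of the lower limits. So part 1) of Lemma~\ref{lemma:operations} and Lemma~\ref{lemma:all_lengths} give
\[
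\Rlow_Q(\delta)\log Q\geq\sum_{i=1}^r\Rlow_{p_i^2}(\delta)\log p_i^2\geq(1-\delta)\log Q-S .
\]
If \(Q\leq q\), then part 2) of Lemma~\ref{lemma:operations} gives
\[
\Rlow_q(\delta)\log q\geq(1-\delta)\log Q-S=(1-\delta)\log q-S-(1-\delta)\log\frac qQ .
\]
If \(Q>q\), then part 3) gives
\[
\Rlow_q(\delta)\log q\geq(1-\delta)\log Q-S-\log\frac Qq=(1-\delta)\log q-S-\delta\log\frac Qq .
\]
In both cases (\ref{eqn:applicable}) follows on dividing by \(\log q\).
\eof

The case \(r=1\) is the one-field bound discussed in Section~\ref{sec:intro}. We shall take \(r=2\).


\section{Proof of Theorem~\ref{thrm:transfer}}
\label{sec:transfer}

Let \(\theta\) be admissible and let \(q\) be large. Apply Proposition~\ref{prop:two_primes} with \(x=\sqrt q\). Then
\[
P=x^{(1-\theta)/(2-\theta)}=q^{\beta(\theta)} .
\]
We may assume that \(P\geq5\) and \((\log x)/P\leq1/2\). Let \(p_1,p_2\) satisfy (\ref{eqn:two_primes}), and put \(Q=(p_1p_2)^2\), so that \(Q\leq q\).

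We first bound the loss from the genera. Both primes exceed \(P\), so
\begin{equation}
\frac{2\log p_1}{p_1-1}+\frac{2\log p_2}{p_2-1}\leq\frac{\log Q}{P-1}\leq\frac{2\log q}{P}.
\label{eqn:genus_loss}
\end{equation}

Next we bound the loss from the unused letters. Since \(Y/x=1/P\), (\ref{eqn:two_primes}) gives \(p_1p_2/x\geq1-(\log x)/P\). Using \(-\log(1-u)\leq2u\) for \(0\leq u\leq1/2\), we obtain
\begin{equation}
0\leq\log\frac qQ=-2\log\frac{p_1p_2}{x}\leq\frac{4\log x}{P}=\frac{2\log q}{P}.
\label{eqn:alphabet_loss}
\end{equation}

Inserting (\ref{eqn:genus_loss}) and (\ref{eqn:alphabet_loss}) into (\ref{eqn:applicable}) yields
\[
\Rlow_q(\delta)\geq1-\delta-\frac4P=1-\delta-\frac4{q^{\beta(\theta)}} .
\]
Neither the choice of the primes nor the required size of \(q\) depends on \(\delta\). This proves Theorem~\ref{thrm:transfer}.
\eof


\section{Proofs of Theorem~\ref{thrm:main} and Theorem~\ref{thrm:eta}}
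\label{sec:main}

Let \(0<\beta<19/78\). The function \(\beta(\theta)\) is continuous and \(\beta(1/20)=19/78\). So we can fix \(\theta\in(\frac1{20},\frac12)\) with \(\beta(\theta)\geq\beta\). This \(\theta\) is admissible by Proposition~\ref{prop:jia}. By Theorem~\ref{thrm:transfer}, there is \(q_0=q_0(\beta)\) such that
\[
\Rlow_q(\delta)\geq1-\delta-4q^{-\beta}
\]
for all \(q\geq q_0\) and \(0<\delta<1\). Put \(C(\beta)=\max\{4,q_0^\beta\}\). For \(q<q_0\), the right-hand side of (\ref{eqn:main}) is negative, so (\ref{eqn:main}) holds there too. This proves Theorem~\ref{thrm:main}.

Now fix \(\delta\in(0,1)\). For \(q>1/(1-\delta)\), the Plotkin bound in (\ref{eqn:classical}) and Theorem~\ref{thrm:main} give
\[
\frac{\delta}{q-1}\leq1-\delta-R_q(\delta)\leq\frac{C(\beta)}{q^\beta}.
\]
Hence \(\beta\leq\eta(\delta)\leq1\). Letting \(\beta\) increase to \(19/78\) proves Theorem~\ref{thrm:eta}.
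\eof

\begin{RR}
{\em
The exponent \(1/4\) is a natural limit for Theorem~\ref{thrm:applicable}. Let \(1/4<\beta<1/2\). Suppose that, for every large \(q\), some list of primes makes the term subtracted from \(1-\delta\) in (\ref{eqn:applicable}) at most \(q^{-\beta}\). Then
\[
p_i\geq\frac{q^\beta}{\log q}\quad(1\leq i\leq r),
\qquad
\Bigl|\log\frac qQ\Bigr|\leq\frac{\log q}{q^\beta}.
\]
The second inequality gives \(Q\leq2q\) for large \(q\). If \(r\geq2\), the first gives \(Q\geq q^{4\beta}/(\log q)^4>2q\) for large \(q\), a contradiction. So \(r=1\), and \(|p_1-\sqrt q|=O(q^{1/2-\beta}\log q)\).

Taking \(q=m^2\), we would find a prime within \(O(m^{1-2\beta}\log m)\) of every large integer \(m\), where \(1-2\beta<1/2\). No such bound is known, even under the Riemann hypothesis. This limits only the present method and is not an upper bound for \(\eta(\delta)\). If prime gaps are \(O(p^\ve)\) for every \(\ve>0\), as is conjectured, then the case \(r=1\) gives \(\eta(\delta)\geq1/2\).
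}
\label{rem:barrier}
\end{RR}


\begin{thebibliography}{99}
\small

\bibitem{abcr} A.~Akhiiarov, P.~Boyvalenkov, D.~Cherkashin, and A.~Raigorodskii, Envelopes of upper bounds for nonbinary constant-weight and constant-composition codes, arXiv:2609.23869 (2026).

\bibitem{bhp} R.~C. Baker, G.~Harman, and J.~Pintz, The difference between consecutive primes, II, {\em Proc. London Math. Soc.} 83 (2001), 532--562.

\bibitem{cramer} H.~Cram\'er, Some theorems concerning prime numbers, {\em Ark. Mat. Astr. Fys.} 15 (1920), no.~5.

\bibitem{elkies} N.~D. Elkies, Excellent nonlinear codes from modular curves, {\em Proc. 33rd ACM Symposium on Theory of Computing} (2001), 200--208.

\bibitem{erdos} P.~Erd\H{o}s, The difference of consecutive primes, {\em Duke Math. J.} 6 (1940), 438--441.

\bibitem{gilbert} E.~N. Gilbert, A comparison of signalling alphabets, {\em Bell System Tech. J.} 31 (1952), 504--522.

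\bibitem{goppa} V.~D. Goppa, Codes on algebraic curves, {\em Soviet Math. Dokl.} 24 (1981), 170--172.

\bibitem{ihara} Y.~Ihara, Some remarks on the number of rational points of algebraic curves over finite fields, {\em J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 28 (1981), 721--724.

\bibitem{jia} C.~Jia, Almost all short intervals containing prime numbers, {\em Acta Arith.} 76 (1996), 21--84.

\bibitem{lenstra} H.~W. Lenstra, Jr., Codes from algebraic number fields, in {\em Mathematics and Computer Science II}, CWI Monographs 4, North-Holland, 1986, 95--104.

\bibitem{li52} R.~Li, The number of primes in short intervals and numerical calculations for Harman's sieve, preprint, arXiv:2308.04458.

\bibitem{li215} R.~Li, Primes in almost all short intervals, preprint, arXiv:2407.05651 (2024).

\bibitem{li22} R.~Li, Primes in almost all short intervals II, preprint, Cambridge Open Engage (October 2025).

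\bibitem{liang} X.-B. Liang, The \(q\)-ary Gilbert--Varshamov bound can be improved for all but finitely many positive integers \(q\), arXiv:2403.08727 (2024).

\bibitem{lt} S.~N. Litsyn and M.~A. Tsfasman, A note on lower bounds, {\em IEEE Trans. Inform. Theory} 32 (1986), 705--706.

\bibitem{macneish} H.~F. MacNeish, Euler squares, {\em Ann. of Math.} 23 (1922), 221--227.

\bibitem{mt} K.~Matom\"aki and J.~Ter\"av\"ainen, Almost primes in almost all short intervals II, {\em Trans. Amer. Math. Soc.} 376 (2023), 5433--5459; arXiv:2207.05038.

\bibitem{mv75} H.~L. Montgomery and R.~C. Vaughan, The exceptional set in Goldbach's problem, {\em Acta Arith.} 27 (1975), 353--370.

\bibitem{mvbook} H.~L. Montgomery and R.~C. Vaughan, {\em Multiplicative Number Theory I: Classical Theory}, Cambridge University Press, 2007.

\bibitem{plotkin} M.~Plotkin, Binary codes with specified minimum distance, {\em IRE Trans. Inform. Theory} 6 (1960), 445--450.

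\bibitem{ramachandra} K.~Ramachandra, On the number of Goldbach numbers in small intervals, {\em J. Indian Math. Soc.} 37 (1973), 157--170.

\bibitem{tv} M.~A. Tsfasman and S.~G. Vladut, {\em Algebraic-Geometric Codes}, Kluwer, 1991.

\bibitem{tvz} M.~A. Tsfasman, S.~G. Vladut, and Th.~Zink, Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound, {\em Math. Nachr.} 109 (1982), 21--28.

\bibitem{varshamov} R.~R. Varshamov, Estimate of the number of signals in error correcting codes, {\em Dokl. Akad. Nauk SSSR} 117 (1957), 739--741.

\bibitem{xing} C.~Xing, Nonlinear codes from algebraic curves improving the Tsfasman--Vladut--Zink bound, {\em IEEE Trans. Inform. Theory} 49 (2003), 1653--1657.

\bibitem{zl} V.~A. Zinoviev and S.~N. Litsyn, Codes that exceed the Gilbert bound, {\em Problemy Peredachi Informatsii} 21 (1985), no.~1, 109--111.

\end{thebibliography}

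\end{document}
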